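# A Short Proof of the Error Bound for Personalized Count Estimation in the Local Setting

Claude

*Autonomous unpublished manuscript*

***Abstract*—The personalized count estimation protocol (PCEP) of Chen, Li, Qin, Kasiviswanathan and Jin lets an untrusted server count the users at each location of a region from one randomized bit per user. Their main theorem bounds its maximum absolute error. The proof combines Hoeffding's inequality with the Johnson-Lindenstrauss lemma for random sign matrices.**

**We give a short, self-contained proof that needs no embedding theorem. It applies one elementary inequality for sums of signs twice, first to the users' coins and then to the server's matrix. For any fixed locations in a common region and any positive privacy parameters, we recover the theorem with its exact constants, at every confidence level, when the prescribed number of matrix rows is rounded up to an integer. The bound obtained along the way is smaller than the original one.**

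## I. Introduction

Traffic maps and other crowdsourced services need to know how many people are at each place, but their users may not want to reveal where they are. In the local setting, each device randomizes its location before reporting it. Chen et al. [9] let each user choose her own privacy level, and build a spatial aggregation framework on a protocol called PCEP.

In this paper, we revisit the main theorem of that work, the error bound for PCEP [9, Theorem 4.5]. It is the result from which their framework derives its clustering objective and its accuracy. Proving it raises three questions.

First, how should one treat the dependence between users? They all draw rows from one random matrix, so their contributions are not independent. They become independent once the matrix is fixed, but then the estimate is biased.

Second, how should one control this bias? The proofs in [5], [9] view it as the distortion of an inner product and invoke the Johnson-Lindenstrauss (JL) lemma, a concentration result for quadratic forms. But one of the two vectors is a basis vector, and this makes the bias a *linear* form in independent signs. The inequality that handles the users therefore handles the matrix too.

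Third, how should the two errors be combined? The earlier proofs bound each separately and add the bounds. With the prescribed number of rows, the separate estimate for the bias can fail (Example 5.1). We instead bound a single moment generating function, so the two errors add in squares.

**Contributions.** Consider $n$ users with fixed locations in a region of $d$ locations and with privacy parameters $\epsilon_i>0$. Let $\varsigma=\sum_i\big(\frac{e^{\epsilon_i}+1}{e^{\epsilon_i}-1}\big)^2$ and $0<\beta<1$.

- We prove from first principles that PCEP with any number $m\ge1$ of rows has error at most $\sqrt{2(\varsigma+n^2/m)\ln(2d/\beta)}$ with probability at least $1-\beta$.
- We deduce the theorem of [9], with its exact constants, for every integer $m$ at least as large as the value prescribed there. This step is only arithmetic.

Section II discusses earlier work, and Section III states the protocol and the target bound. Section IV contains the whole proof. Section V compares it with the original, and Section VI concludes.

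## II. Related Work

**Protocols with a Shared Matrix.** Hsu et al. [11] used JL projections to find heavy hitters in the local setting. Bassily and Smith [5] gave the frequency oracle that PCEP adapts, and bounded its error up to a constant factor by Hoeffding's inequality and the JL lemma. Their proof and its personalized version in [9] are the closest to ours, and we keep their step of conditioning on the matrix. Aliakbarpour et al. [2] analyze a weighted variant, again by bounding two error terms separately. The JL lemma for sign matrices is due to Achlioptas [1].

**Protocols with Independent Rows.** Bassily et al. [4] give each user a separate random row in their ExplicitHist protocol. Its error is then a sum of independent terms, and Hoeffding's inequality applies directly. The binary local hashing of Wang et al. [12] has the same structure. Our proof is in the same spirit. Their independence argument does not cover PCEP, however, where users share rows and the dependence changes the variance (Section V).

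**Concentration Techniques.** Our tools are classical. Lemma 4.1 is Hoeffding's lemma [10] for signs, and chaining conditional moment generating functions is the method of Hoeffding [10] and Azuma [3]. Treating interference from other items as a sum of random signs is familiar from Count Sketch [8] and from the coherence of random matrices [6]. Sub-Gaussian and martingale arguments have been applied to other local protocols in [7], [14]. What we contribute is the observation that these tools alone give the bound of [9] for the unchanged protocol.

## III. Preliminaries and Problem Formulation

### A. Personalized Local Differential Privacy

*Definition 3.1 (PLDP [9]):* Let $\tau$ be a set of locations, called a safe region, and let $\epsilon>0$. A randomized algorithm $\mathcal A$ is $(\tau,\epsilon)$-PLDP if $\Pr[\mathcal A(l)\in O]\le e^{\epsilon}\Pr[\mathcal A(l')\in O]$ for all $l,l'\in\tau$ and all sets $O$ of outputs.

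### B. The Count Estimation Protocol

There are $n\ge1$ users and a common safe region $\tau$ of size $d\ge1$. User $i$ has a location $l_i\in\tau$ and a parameter $\epsilon_i>0$, both fixed before the protocol starts. Let $s_l$ be the number of users at $l$. For a confidence parameter $0<\beta<1$, write

$$c_i=\frac{e^{\epsilon_i}+1}{e^{\epsilon_i}-1},\qquad \varsigma=\sum_{i=1}^n c_i^2,\qquad L=\ln\frac{2d}{\beta}.$$

Since each $c_i>1$, we have $\varsigma\ge n$. Algorithm 1 restates Algorithms 1 and 2 of [9]. All its random draws are independent.

---

**Algorithm 1** PCEP with $m$ rows

1. The server draws uniform signs $\sigma_{jk}\in\{-1,1\}$ for $1\le j\le m$ and $k\in\tau$, and sets $\Phi=\sigma/\sqrt m$.
2. For each user $i$, the server draws $j_i$ uniformly from $\{1,\dots,m\}$ and sends her row $j_i$ of $\Phi$.
3. User $i$ draws a sign $\eta_i$ with $\Pr[\eta_i=1]=e^{\epsilon_i}/(e^{\epsilon_i}+1)$, and returns $z_i=c_i\,m\,\eta_i\,\Phi_{j_il_i}$.
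4. For each $l\in\tau$, the server outputs $\widetilde s_l=\sum_{i=1}^n\Phi_{j_il}\,z_i$.

---

In [9], the server adds each $z_i$ to coordinate $j_i$ of a vector $\mathbf z$ and outputs $\langle\Phi\mathbf e_l,\mathbf z\rangle$, which is the same number. The number of rows prescribed there is

$$m_0=\frac{n\,\ln(d+1)\,\ln(2/\beta)}{L},$$

which we round up when it is not an integer.

### C. Problem Definition

Our task is to prove [9, Theorem 4.5]: *with probability at least $1-\beta$,*

$$\max_{l\in\tau}|\widetilde s_l-s_l|\le\sqrt{2\varsigma\ln\frac{4d}{\beta}}+\sqrt{n\ln\frac{2d}{\beta}}.\tag{1}$$

The probability is over all the draws in Algorithm 1. The clustering problem and the experiments of [9] are outside our scope.

## IV. Our Analysis

We first record the privacy guarantee. We then bound the error for an arbitrary $m$, and finally substitute the prescribed value.

### A. Privacy Guarantee

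The following is the usual argument for randomized response [13], included for completeness.

*Theorem 4.1:* Whichever row of $\Phi$ user $i$ receives, her report is $(\tau,\epsilon_i)$-PLDP.

*Proof:* At every location, the report takes the two values $\pm c_i\sqrt m$ with probabilities $\frac{e^{\epsilon_i}}{e^{\epsilon_i}+1}$ and $\frac1{e^{\epsilon_i}+1}$ in some order. Changing the location thus changes the probability of either value by a factor of at most $e^{\epsilon_i}$. ∎

### B. Utility Guarantee

*Theorem 4.2:* For every integer $m\ge1$, with probability at least $1-\beta$,

$$\max_{l\in\tau}|\widetilde s_l-s_l|\le\sqrt{2VL},\qquad\text{where } V=\varsigma+\frac{n^2}{m}.$$

*Proof:* We use the following lemma twice.

*Lemma 4.1:* If $X=\sum_r a_rY_r$ is a finite sum with real coefficients $a_r$ and independent, possibly biased, signs $Y_r\in\{-1,1\}$, then

$$\mathbb E\,e^{X}\le\exp\Big(\mathbb EX+\tfrac12\sum_r a_r^2\Big).$$

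To see this, take one sign $Y$ and put $g(a)=\ln\mathbb E\,e^{aY}$. Then $g(0)=0$ and $g'(0)=\mathbb EY$, and $Y^2=1$ gives $g''=1-(g')^2\le1$. Hence $g(a)\le a\,\mathbb EY+a^2/2$ for all real $a$. Multiplying the bounds for the independent terms proves the lemma.

Now fix $l\in\tau$. By Steps 3 and 4,

$$\widetilde s_l=\sum_{i=1}^n c_iY_i,\qquad Y_i=\eta_i\,\sigma_{j_il_i}\,\sigma_{j_il}.$$

Given $\sigma$, the $Y_i$ are independent signs. As $\mathbb E\eta_i=1/c_i$, the term $c_iY_i$ has conditional mean $\frac1m\sum_j\sigma_{jl_i}\sigma_{jl}$, which equals $1$ when $l_i=l$. Therefore

$$\mathbb E[\widetilde s_l\mid\sigma]-s_l=B_l,\qquad\text{where } B_l=\sum_{k\ne l}\sum_{j=1}^m\frac{s_k}{m}\,\sigma_{jk}\sigma_{jl}.$$

The products $\sigma_{jk}\sigma_{jl}$ with $k\ne l$ are independent uniform signs, because this is so for every fixed value of column $l$. Their coefficients in $B_l$ have sum of squares $\sum_{k\ne l}s_k^2/m\le n^2/m$. Apply Lemma 4.1 to the users, given $\sigma$, and then to $\lambda B_l$. For every real $\lambda$, this gives

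$$\mathbb E\,e^{\lambda(\widetilde s_l-s_l)}\;\le\;e^{\lambda^2\varsigma/2}\;\mathbb E\,e^{\lambda B_l}\;\le\;e^{\lambda^2V/2}.$$

Put $t=\sqrt{2VL}$. By Markov's inequality with $\lambda=\pm t/V$, each of the events $\pm(\widetilde s_l-s_l)>t$ has probability at most $e^{-t^2/(2V)}=\beta/(2d)$. A union bound over these $2d$ events finishes the proof. ∎

### C. Putting Things Together

It remains to check the constants.

*Theorem 4.3:* For every integer $m\ge m_0$, inequality (1) holds with probability at least $1-\beta$.

*Proof:* On $x>0$, the function $(x+1)^{1.3}/x$ is smallest at $x=10/3$, where it equals $2.018\ldots$. So $2d\le(d+1)^{1.3}$. Since $\ln(2/\beta)>\ln2$,

$$\frac nm\le\frac{1}{\ln(d+1)}\left(1+\frac{\ln d}{\ln(2/\beta)}\right)\le\frac{\ln(2d)}{\ln2\cdot\ln(d+1)}\le\frac{1.3}{\ln2}<1.9.$$

Using $\varsigma\ge n$ and $2\sqrt2>2.8$, we obtain

$$2V\le2\varsigma+3.8\,n\le2\varsigma+2\sqrt{2\varsigma n}+n=\big(\sqrt{2\varsigma}+\sqrt n\big)^2.$$

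The bound of Theorem 4.2 is therefore at most $\sqrt{2\varsigma L}+\sqrt{nL}$, which is less than the right side of (1). ∎

The proof uses only $m\ge n/1.9$, so that many rows suffice for every $d$ and $\beta$.

## V. Comparative Evaluation

Nothing in this section is needed for the proof. Table I lists what each argument uses.

TABLE I. INGREDIENTS OF THE TWO PROOFS

| Step | Proof in [9] | This paper |
|---|---|---|
| Users' coins | Hoeffding's inequality, cited | Lemma 4.1, proved above |
| Server's matrix | JL lemma, cited, then passage from norms to inner products | Lemma 4.1 again |
| Combination | Triangle inequality, with $\beta$ split between two error terms | One tail bound and one union bound |
| Number of rows | JL step stated up to an unspecified constant factor | Every integer $m\ge m_0$ |

**Separate Error Terms.** The proof in [9] asserts that $\max_l|B_l|\le\sqrt{nL}$ with probability at least $1-\beta/2$, writing the required number of rows in $O(\cdot)$ notation. At $m=\lceil m_0\rceil$ this intermediate assertion can be false. A sharper JL lemma would therefore not justify it.

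*Example 5.1:* Let $d=20$, $\beta=0.2$ and $m=\lceil m_0\rceil$, and put all users at one location $k$. The $19$ biases $B_l=\frac nm\sum_j\sigma_{jk}\sigma_{jl}$ with $l\ne k$ are independent. The threshold $\sqrt{nL}$ is $\sqrt{mL/n}$ times their standard deviation, and this ratio tends to $\sqrt{\ln21\cdot\ln10}<2.65$ as $n\to\infty$. By the central limit theorem, for large $n$ each $|B_l|$ exceeds the threshold with probability more than $0.008$. At least one does so with probability more than $1-0.992^{19}>0.14$, whereas $\beta/2=0.1$.

Theorem 4.3 shows that the final statement of [9] holds nevertheless.

**Size of the Bound.** With $d$, $\beta$ and $m$ as in Example 5.1 and all $\epsilon_i=1$, the right side of (1) is about $9.79\sqrt n$. Theorem 4.2 gives less than $7.60\sqrt n$.

**Effect of Shared Rows.** Suppose that all users are at one location $k\ne l$. Each $c_iY_i$ then has mean $0$ and variance $c_i^2$, and any two of them have covariance $\mathbb E\big(\frac1m\sum_j\sigma_{jk}\sigma_{jl}\big)^2=1/m$. Hence $\operatorname{Var}(\widetilde s_l)=\varsigma+n(n-1)/m$. This is within $n/m$ of our $V$, and it exceeds the variance $\varsigma$ of the independent-row protocols as soon as $n\ge2$.

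## VI. Conclusion

Given the matrix, a PCEP estimate is a weighted sum of independent signs, and its bias is another such sum. Two applications of one elementary inequality therefore bound the error. This proves the main theorem of [9], with its stated constants and its prescribed number of rows rounded up, without the Johnson-Lindenstrauss lemma.
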